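# From Linear Programming to Max-Margin: The Implicit Bias of Newton's Method

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, gradient descent converges in direction to the Euclidean max-margin classifier. For Newton's method, which coincides with natural gradient descent on logistic regression, the limit has to our knowledge been identified only in continuous time and for linearly independent examples. We characterize it on every separable dataset, for the exponential, logistic and multiclass cross-entropy losses. With a small constant stepsize, Newton's method solves a linear program whose objective is the initial negative gradient. Started at zero, it maximizes the ratio of the smallest margin to the average margin. The proof shows that a rescaled gradient is conserved up to a summable error. On generic binary data we also treat arbitrary stepsizes and backtracking: once the loss is small, the direction converges, and almost every such trajectory selects a vertex of the margin polyhedron. Finally, we determine how much damping restores the max-margin bias. The threshold is summability of the damping divided by the gradient norm.

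## 1 Introduction

When a training set is linearly separable, the logistic loss has no minimizer (Albert and Anderson, 1984). The weights diverge, and the optimizer decides which separating direction they follow. This implicit bias is well understood for first-order methods. Gradient descent selects the Euclidean max-margin direction (Soudry et al., 2018; Ji and Telgarsky, 2021), and steepest descent maximizes the margin in its own norm (Gunasekar et al., 2018).

The classical solver for logistic regression is Newton's method. On this problem it is the same algorithm as iteratively reweighted least squares, Fisher scoring and natural gradient descent (Amari, 1998). It commutes with invertible linear maps of the features, so no fixed norm on the weights can describe its bias. Kerekes et al. (2021) made this observation for natural gradient flow. They also showed that the margins become asymptotically equal when the examples are linearly independent.

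With more examples than dimensions, however, equal margins are generally impossible, and their analysis does not identify a limit. Implementations also depart from the flow. They take finite steps, add a multiple of the identity to the Hessian, and often stop the linear solver early (Martens, 2010). We therefore ask:

> *Which separator does Newton's method select, and how much damping does it take to change the answer?*

The answer to the first part is the solution of a linear program. The answer to the second is that even damping negligible relative to the gradient norm can suffice. We prove three results.

- With a small constant stepsize, Newton's method minimizes a linear function, fixed by the initialization, over the classifiers whose margins are all at least one. This holds for every separable dataset and persists under summable relative damping (Section 3).
- On generic binary data, the direction converges for every stepsize once the loss is small, and the limit is a vertex for almost every such initialization. Backtracking removes the condition on the loss (Section 4.1).
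- Nonincreasing, nonsummable relative damping makes the max-margin direction a limit point. Relative damping of order $1/t$ or more makes it the limit. Both statements allow any number of conjugate gradient iterations (Section 4.2).

## 2 Preliminary

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the data, the loss and the initial point. They may change from line to line. The same convention applies to $O(\cdot)$ in one-step estimates. Asymptotic rates may also depend on the stepsize and the damping.

### 2.2 Problem setting and implicit bias

Let $a_1,\dots,a_n\in\mathbb R^d$ be the rows of a matrix $A$, and let $R=\max_i\|a_i\|$. The margins of $w$ are $m_i(w)=\langle a_i,w\rangle$, and the smallest is $\tau(w)=\min_i m_i(w)$. We consider the losses

$$
\mathcal L(w)=\sum_{i}e^{-m_i(w)}
\qquad\text{and}\qquad
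\mathcal L(w)=\sum_{I\in\mathcal I}\log\Big(1+\sum_{i\in I}e^{-m_i(w)}\Big),
$$

where $\mathcal I$ partitions $\{1,\dots,n\}$ into groups of equal size. The first is the exponential loss and the second is cross-entropy. Singleton groups with $a_i=y_ix_i$ give the logistic loss. In multiclass classification, an example $(x,y)$ contributes the group of vectors $(e_y-e_k)\otimes x$ with $k\ne y$.

**Assumption 1 (Separable data).** The margin polyhedron $\mathcal P=\{v: m_i(v)\ge1\text{ for all }i\}$ is nonempty, and the $a_i$ span $\mathbb R^d$.

The spanning condition loses nothing. If it fails, we use the pseudoinverse of the Hessian and work in the span of the data, which contains every update.

The hard-margin separator $\widehat w$ is the point of $\mathcal P$ with least norm. The maximum margin is $\gamma=1/\|\widehat w\|=\max_{w\ne0}\tau(w)/\|w\|$.

### 2.3 Idealized and practical Newton methods

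Write $G(w)=-\nabla\mathcal L(w)$ and $H(w)=\nabla^2\mathcal L(w)$. A subscript $t$ means evaluation at $w_t$. Given a stepsize $\eta>0$ and damping $\lambda_t\ge0$, the iteration is

$$
w_{t+1}=w_t+\eta\Delta_t,\qquad (H_t+\lambda_t\mathrm I)\Delta_t=G_t. \tag{1}
$$

Newton's method has $\lambda_t=0$ and solves the system exactly. A *truncated* solve runs $K_t\ge1$ conjugate gradient iterations from zero. Equivalently,

$$
\Delta_t=\arg\max\big\{2\langle G_t,x\rangle-\langle x,(H_t+\lambda_t\mathrm I)x\rangle:\ x\in\operatorname{span}(G_t,H_tG_t,\dots,H_t^{K_t-1}G_t)\big\}. \tag{2}
$$

The solve is exact when $K_t\ge d$. The bias is governed by the *relative damping*

$$
\rho_t=\lambda_t/\|G_t\|.
$$

## 3 Linear Programming Bias of Newton's Method

### 3.1 The limit of Newton's method

The initial point determines the solution set

$$
\mathcal V=\arg\min\{\langle G_0,v\rangle: v\in\mathcal P\}. \tag{3}
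$$

This set is nonempty and bounded, because the objective is a positive combination of all the margins and $A$ is injective.

**Theorem 1 (Linear programming bias).** *Under Assumption 1, fix any $w_0$. There is $\eta_0>0$ with the following property. If (1) is solved exactly, $\eta\le\eta_0$ and $\eta\sum_t\rho_t\le\eta_0$, then for all $t\ge0$,*

$$
ce^{-\eta t}\le\mathcal L(w_t)\le Ce^{-\eta t},\qquad \operatorname{dist}(w_t,\ \eta t\,\mathcal V)\le C.
$$

*In particular, if $\mathcal V=\{v\}$, then $w_t=\eta t\,v+O(1)$ and $w_t/\|w_t\|\to v/\|v\|$.*

When $\mathcal V$ is a single point, all sufficiently small stepsizes therefore give exactly the same limit. At zero initialization, (3) has a simple meaning.

**Corollary 1 (Zero initialization).** *If $w_0=0$, the positive multiples of the points of $\mathcal V$ are exactly the separators that maximize*

$$
\frac{\min_i m_i(w)}{\frac1n\sum_i m_i(w)}.
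$$

*For Lebesgue-almost every separable binary dataset with $n\ge d$, the set $\mathcal V$ is a single vertex of $\mathcal P$.*

For linearly independent data, $\mathcal P$ has one vertex, at which all margins are equal. This recovers the limit found by Kerekes et al. (2021) for the flow. Table 1 collects all the regimes.

**Table 1.** Limiting directions on separable data.

| Setting | Limit |
|---|---|
| ***Previous results*** | |
| Gradient descent | Max-margin |
| Natural gradient flow, independent examples | Equal margins |
| ***This paper*** | |
| Small stepsize, summable $\rho_t$ (Theorem 1) | Linear program (3) |
| Undamped, generic binary data, any stepsize after small loss (Theorem 2) | A vertex, for almost every start |
| Undamped, generic binary data, backtracking (Corollary 2) | A vertex, for almost every start |
| Nonincreasing, nonsummable $\rho_t$ (Theorem 3) | Max-margin along a subsequence |
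| Nonincreasing $\rho_t=\Omega(1/t)$, or $\inf_t\rho_t>0$ (Theorem 3) | Max-margin |

### 3.2 Proof outline of Theorem 1

Let $\Omega=\{w:\mathcal L(w)\le\mathcal L(w_0)\}$, and define the rescaled gradient $\Gamma_t=e^{\eta t}G_t$.

**Lemma 1 (Near-conservation).** *There is $\eta_1>0$ such that, for exact solves with $\eta\le\eta_1$ and $\eta\sum_{s<t}\rho_s\le\eta_1$, the iterates stay in $\Omega$ and*

$$
\sum_{s<t}\|\Gamma_{s+1}-\Gamma_s\|\le C\eta\Big(1+\sum_{s<t}\rho_s\Big)\le\|G_0\|.
$$

**Lemma 2 (Stability of the linear program).** *There is $\kappa>0$ such that, if $w\in\Omega$ and $s\ge0$ satisfy $\|e^sG(w)-G_0\|\le\kappa$, then $ce^{-s}\le\mathcal L(w)\le Ce^{-s}$ and $\operatorname{dist}(w,s\mathcal V)\le C$.*

**Proof sketch of Theorem 1.** The Newton flow $\dot w=H^{-1}G$ satisfies $\dot G=-G$, so it conserves the rescaled gradient. Lemma 2 alone identifies its limit.

A discrete step changes $\Gamma_t$ by a relative amount $O(\eta^2)$, which could accumulate without bound. However, the Newton step solves a weighted least-squares problem, and the error is controlled by the residual of that problem. The same residual increases the rescaled total weight of the examples. Separability bounds this total weight by $\|\Gamma_t\|/\gamma$. The errors therefore sum to $O(\eta)$, and Lemma 2 applies at every iterate. Appendix A gives the details.

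## 4 Large Stepsizes and Max-Margin Recovery

### 4.1 Arbitrary stepsizes

Statistical software usually takes $\eta=1$. Large early steps need not preserve the objective in (3), but on generic data the limit is still a vertex.

**Assumption 2 (General position).** We have $n>d$. Any $d$ of the $a_i$ are linearly independent, no $d+1$ lie on one affine hyperplane, and no $d+2$ lie on two parallel affine hyperplanes.

Each violation is the vanishing of a nonzero polynomial, so almost every binary dataset with $n>d$ satisfies this assumption.

**Theorem 2 (Vertex selection).** *Under Assumptions 1 and 2, run Newton's method on the exponential or logistic loss with any $\eta>0$. There is $\mathcal L_*>0$, depending only on the data and $\eta$, such that the following holds. Let $\mathcal W$ be the set of initial points whose loss falls below $\mathcal L_*$ at some iteration.*

1. *For every $w_0\in\mathcal W$, we have $\mathcal L(w_t)=\Theta(e^{-\eta t})$, and $w_t/(\eta t)$ converges to a point of $\mathcal P$.*
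2. *For almost every $w_0\in\mathcal W$, the limit is a vertex $v$, and $w_t-\eta t\,v$ converges geometrically.*
3. *Every vertex is the limit for a nonempty open set of initial points.*

**Corollary 2 (Backtracking).** *In the same setting, fix $\theta\in(0,1/4]$. At each iteration take the largest $\eta\in\{1,\frac12,\frac14,\dots\}$ satisfying $\mathcal L(w_t+\eta\Delta_t)\le\mathcal L(w_t)-\theta\eta\langle G_t,\Delta_t\rangle$. Then $w_t/t$ converges for every $w_0$, and the limit is a vertex of $\mathcal P$ for almost every $w_0$.*

If $\widehat w$ has fewer than $d$ support vectors, it is not a vertex. Newton's method with backtracking then misses the max-margin direction from almost every initialization.

**Proof sketch.** A margin far below the $(d+1)$-st smallest grows by almost exactly $\eta$ per step. Either $d$ margins separate from the rest, which gives a vertex, or the direction converges to one of finitely many ties. Each tie is repelling, so only a null set of trajectories approaches it. See Appendix B.

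### 4.2 Recovering the max-margin direction

**Theorem 3 (Max-margin recovery).** *Under Assumption 1, fix any $w_0$. There is $\eta_0>0$ such that the following holds for exact or truncated solves, provided that $\sup_t\lambda_t<\infty$ and $\eta\le\min\{1,\eta_0(1+\rho_t)\}$ for all $t$. The loss tends to zero, and:*

1. *If $\inf_t\rho_t>0$, or if $K_t=1$ for all $t$, then $w_t/\|w_t\|\to\widehat w/\|\widehat w\|$ and*
$$
0\le\gamma-\frac{\tau(w_t)}{\|w_t\|}=O\Big(\frac1{\log(1/\mathcal L(w_t))}\Big).
$$
*If also $\sup_t\rho_t<\infty$, the loss decays geometrically and this gap is $O(1/t)$.*
2. *If $\rho_t$ is nonincreasing and $\sum_t\rho_t=\infty$, then $\widehat w/\|\widehat w\|$ is a limit point of $w_t/\|w_t\|$. It is the limit if $\liminf_t t\rho_t>0$.*

For nonincreasing schedules and small stepsizes, Theorems 1 and 3 meet at summability. A summable schedule preserves the linear programming bias. Under a nonsummable schedule, the only possible limit is the max-margin direction.

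Common rules set $\lambda_t=\sigma\|G_t\|^\alpha$. Examples are constant damping, $\alpha=1/2$ (Mishchenko, 2023) and $\alpha=1$ (Polyak, 2009; Doikov, 2023).

**Corollary 3 (The critical exponent is one).** *Under Assumption 1, let $\lambda_t=\sigma\|G_t\|^\alpha$ with $\sigma>0$, and use exact solves with a sufficiently small stepsize.*

1. *If $0\le\alpha\le1$, the direction converges to $\widehat w/\|\widehat w\|$ for every $\sigma$. For sufficiently large $\sigma$, this also holds with $\eta=1$.*
2. *If $\alpha>1$ and $\sigma$ is sufficiently small, the conclusion of Theorem 1 holds.*

**Proof sketch of Theorem 3.** After normalization, $G_t$ is a convex combination $g_t$ of the data, and $\|g_t\|$ is the dual objective of the max-margin problem. Up to a summable error, each step decreases $\|g_t\|^2$ by a multiple of $\eta\rho_t\chi_t$, where $\chi_t\ge0$ measures the misalignment of $\Delta_t$ and $G_t$. Thus $\sum_t\rho_t\chi_t<\infty$. The margin gap is controlled by the average misalignment, and the two facts give the result. See Appendix C.

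## 5 A Worked Example

For $0<s\le1$, take $a_1=(1,0)$, $a_2=(2,s)$ and $a_3=(2,-2s)$. Both assumptions hold, with $R<3$, $\widehat w=(1,0)$ and $\gamma=1$. The vertices of $\mathcal P$ are $(1,-1/s)$ and $(1,1/(2s))$. Their margins sum to $6$ and $9/2$, respectively.

- From zero, Newton's method with a small stepsize selects $(1,1/(2s))$. Its normalized margin is below $2s$, so it can be an arbitrarily small fraction of $\gamma$.
- With backtracking, almost every initialization leads to a normalized margin below $2s$.
- From zero, with $\rho_t=(t+1)^{-b}$, $b\ge0$, and a small stepsize, the limiting direction is that of $(1,0)$ for $b\le1$ and that of $(1,1/(2s))$ for $b>1$.
- With a small stepsize and no damping, one conjugate gradient iteration per step gives the max-margin direction. Two iterations already give Newton's method.

## 6 Related Work

### 6.1 Implicit bias of optimization

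Besides gradient descent and steepest descent, margin characterizations are known for Adam without its stability constant (Zhang et al., 2024) and for idealized Muon (Fan et al., 2025). A fixed stability constant restores the Euclidean bias of Adam (Wang et al., 2022; see also Fan and Szepesvári, 2026) and of Muon with finitely many Newton–Schulz iterations (Wu et al., 2026). Wang et al. (2026) study a decaying constant in smoothed sign descent.

Wu et al. (2026) write their update as a gradient step plus an error whose summability follows from descent of the loss. We control the error terms in Theorem 3 in the same way. Our step need not be close to a gradient step, because the damping can be much smaller than the curvature. We rely instead on the dual objective, which Ji and Telgarsky (2021) used as a potential for gradient descent.

### 6.2 Second-order methods

The closest earlier work is Kerekes et al. (2021), discussed above. Gunasekar et al. (2018) and Amari et al. (2021) study the bias of natural gradient methods for losses with finite minimizers.

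That the Newton flow preserves the direction of the gradient is classical (Smale, 1976). For the exponential loss, this makes the flow an exponential penalty path for (3). Cominetti and San Martín (1994) analyzed such paths, and Lemma 2 is an elementary perturbed version of their convergence to the optimal set. The multiplicative weight dynamics in Lemma 1 resemble the Physarum dynamics for linear programming (Straszak and Vishnoi, 2016). Our descent estimate uses the Hessian stability exploited by Bach (2010), and the null-set argument in Theorem 2 follows the strategy of Lee et al. (2016).

## 7 Conclusion

On separable linear classification problems, Newton's method solves a linear program, and nonsummable relative damping returns it to the max-margin problem. Some questions remain. For large stepsizes we do not identify which vertex is selected. When (3) has several solutions, Theorem 1 gives convergence only to the solution set. For nonsummable schedules with $\liminf_t t\rho_t=0$, we prove only subsequential convergence. Quasi-Newton methods and nonlinear networks are outside our analysis.

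## Contents of the Appendix

Appendix A proves two auxiliary lemmas and the results of Section 3. Appendices B and C prove the results of Sections 4.1 and 4.2.

## A Proofs for Section 3

### A.1 Auxiliary lemmas

For the exponential loss, set $q_i=e^{-m_i}$. For cross-entropy and $i\in I$, set $q_i=e^{-m_i}/Z_I$, where $Z_I=1+\sum_{j\in I}e^{-m_j}$. Let $\Phi=\sum_iq_i$. For any direction $\Delta$, with $z=A\Delta$, differentiation gives

$$
G=\sum_iq_ia_i,\qquad H\Delta=\sum_iq_i(z_i-\xi_i)a_i. \tag{4}
$$

Here $\xi_i=0$ for the exponential loss, and $\xi_i=\sum_{j\in I}q_jz_j$ for cross-entropy.

On $\Omega$ we have $Z_I\le e^{\mathcal L(w_0)}$. Also $\langle G,\widehat w\rangle\ge\Phi$. Hence, on $\Omega$,

$$
ce^{-m_i}\le q_i\le e^{-m_i},\qquad \Phi\le\mathcal L\le C\Phi,\qquad \gamma\Phi\le\|G\|\le R\Phi,\qquad H\preceq R^2\Phi\,\mathrm I. \tag{5}
$$

In particular, $\Phi\le C$ and $\tau=-\log\Phi+O(1)$.

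We use the following identity (Ben-Tal and Teboulle, 1990). If $M$ has full column rank $d$ and $D$ is positive and diagonal, then

$$
(M^\top DM)^{-1}M^\top Dy=\sum_B\pi_BM_B^{-1}y_B,\qquad \pi_B\propto\det(M_B)^2\prod_{i\in B}D_{ii}. \tag{6}
$$

The sum runs over sets $B$ of $d$ linearly independent rows, and the $\pi_B$ sum to one.

**Lemma 3 (Size of the step).** *Let $w\in\Omega$ and $\lambda=\rho\|G\|\ge0$. Let $\Delta$ be an exact or truncated step, and put $\beta=\langle G,\Delta\rangle/\Phi$. Then*

$$
\frac c{1+\rho}\le\beta\le R\|\Delta\|\le\frac C{1+\rho}.
$$

*Proof.* We first write $H=M^\top DM$ and $G=M^\top Dy$, with $M$ independent of $w$. For the exponential loss, use rows $a_i$ with weights $q_i$ and targets $1$. For cross-entropy, use two kinds of rows:

- the rows $a_i$, with weight $q_i/Z_I$ and target $Z_I$;
- the rows $a_i-a_j$ for $i<j$ in the same group, with weight $q_iq_j$ and target $0$.

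This agrees with (4) because $1/Z_I+\sum_{j\in I}q_j=1$. The targets are bounded on $\Omega$, so (6) gives $\|H^{-1}G\|\le C$. Therefore $\|(H+\lambda\mathrm I)^{-1}G\|\le\min\{C,1/\rho\}$.

For a positive definite system, conjugate gradient iterates started at zero have nondecreasing norms (Steihaug, 1983). The same bound thus holds for truncated steps.

The maximum in (2) equals $\langle G,\Delta\rangle$. Restricting it to multiples of $G$ gives $\langle G,\Delta\rangle\ge\|G\|^2/(R^2\Phi+\lambda)$, and (5) yields the lower bound. The middle inequality is Cauchy–Schwarz. ∎

**Lemma 4 (One step).** *There is $\eta_2>0$ such that the following holds in the setting of Lemma 3. If $\eta\le\min\{1,\eta_2(1+\rho)\}$ and $w^+=w+\eta\Delta$, then $\eta\|z\|_\infty\le1/10$, $|\xi_i|\le C\Phi\|\Delta\|$, and*

$$
\mathcal L(w^+)\le\mathcal L(w)-\tfrac14\eta\langle G,\Delta\rangle, \tag{7}
$$

$$
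\log q_i(w^+)-\log q_i(w)=-\eta z_i+\eta\xi_i+O(\eta^2\Phi\|\Delta\|^2). \tag{8}
$$

*Proof.* The bound on $\eta\|z\|_\infty$ follows from Lemma 3 for small $\eta_2$, and the bound on $\xi_i$ follows from its definition.

Along the segment from $w$ to $w^+$, each weight in $D$ changes by a factor of at most $e^{4/10}<3/2$. The Hessian on this segment is therefore at most $\frac32H(w)$. By (2), $\langle\Delta,H\Delta\rangle\le\langle G,\Delta\rangle$. Taylor's formula and $\eta\le1$ now give (7).

Let $\xi_i(s)$ be the value of $\xi_i$ at $w+s\Delta$. Then $\frac{d}{ds}\log q_i(w+s\Delta)=-z_i+\xi_i(s)$. For cross-entropy,

$$
\xi_i'(s)=\sum_{j\in I}q_j(w+s\Delta)\,(\xi_j(s)-z_j)\,z_j=O(\Phi\|\Delta\|^2).
$$

Integrating gives (8). ∎

### A.2 Proof of Lemma 1

Take $\eta_1\le\min\{1,\eta_2\}$. By (7), the iterates stay in $\Omega$. At iteration $s$, define

$$
u_i=e^{\eta s}q_i,\qquad r_i=1-z_i+\xi_i,\qquad F_s=\sum_iu_i,\qquad N_s=\sum_iu_ir_i^2.
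$$

Then $\Gamma_s=\sum_iu_ia_i$ and $|r_i|\le C$. By (4), the linear system in (1) becomes

$$
\sum_iu_ir_ia_i=\rho_s\|\Gamma_s\|\Delta_s. \tag{9}
$$

By (8), the weights at the next iteration are

$$
u_i^+=u_i\big(1+\eta r_i+O(\eta^2r_i^2+\eta^2\Phi_s)\big). \tag{10}
$$

Multiply (10) by $a_i$, sum over $i$ and use (9). This gives

$$
\|\Gamma_{s+1}-\Gamma_s\|\le C\big(\eta\rho_sF_s+\eta^2N_s+\eta^2\Phi_sF_s\big). \tag{11}
$$

To control $N_s$, use $1=r_i+z_i-\xi_i$ and take the inner product of (9) with $\Delta_s$:

$$
\sum_iu_ir_i=N_s+\rho_s\|\Gamma_s\|\|\Delta_s\|^2-\sum_iu_ir_i\xi_i\ \ge\ N_s-C\Phi_sF_s.
$$

For small $\eta_1$, summing (10) over $i$ therefore gives

$$
F_{s+1}-F_s\ge\tfrac12\eta N_s-C\eta\Phi_sF_s,\qquad F_{s+1}\le2F_s. \tag{12}
$$

We now induct on $t$. Suppose that $\|\Gamma_s\|\le2\|G_0\|$ for all $s<t$. By (5) and (12), $F_s\le C$ for all $s\le t$. Thus $\Phi_s\le Ce^{-\eta s}$ and $\sum_{s<t}\eta\Phi_s\le C$.

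Telescoping (12) gives $\sum_{s<t}\eta N_s\le C$. Summing (11) then proves the first inequality of the lemma, with a constant independent of $t$ and $\eta$. For small $\eta_1$, that bound is at most $\|G_0\|$. Hence $\|\Gamma_t\|\le2\|G_0\|$, which closes the induction. ∎

### A.3 Proof of Lemma 2

Hoffman (1952) proved that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Applied to $\mathcal V$, this gives $\kappa\in(0,\|G_0\|/2]$ such that

$$
\langle G_0,v-\bar v\rangle\ge2\kappa\|v-\bar v\|\qquad\text{for all }v\in\mathcal P, \tag{13}
$$

where $\bar v$ is the projection of $v$ onto $\mathcal V$.

Put $u_i=e^sq_i(w)$, $F=\sum_iu_i$ and $\Gamma=e^sG(w)$. Since $\|\Gamma-G_0\|\le\|G_0\|/2$, (5) gives $c\le F\le C$. This proves the bounds on the loss and shows that $|\tau(w)-s|\le C_0$ for a constant $C_0$. It follows that

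$$
v=\frac{w+(C_0+1)\widehat w}{s+1}\in\mathcal P.
$$

Moreover,

$$
0\le\sum_iu_i(m_i-\tau)\le e^{s-\tau}\sum_i(m_i-\tau)e^{-(m_i-\tau)}\le C.
$$

Thus $\langle\Gamma,w\rangle=Fs+O(1)$, and so $\langle\Gamma,v\rangle\le F+C/(s+1)$. On the other hand, $\langle\Gamma,\bar v\rangle\ge F$ because $\bar v\in\mathcal P$. Combining these bounds with (13) and $\|\Gamma-G_0\|\le\kappa$ gives

$$
\kappa\|v-\bar v\|\le\langle\Gamma,v-\bar v\rangle\le\frac C{s+1}.
$$

Multiply by $s+1$. Since $\mathcal V$ is bounded, we obtain $\|w-s\bar v\|\le C$. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

For small $\eta_0$, Lemma 1 gives $\|\Gamma_t-G_0\|\le\kappa$ for every $t$. Lemma 2 with $w=w_t$ and $s=\eta t$ proves Theorem 1.

At $w_0=0$ all the $q_i$ are equal, so (3) minimizes $\sum_im_i(v)$ over $\mathcal P$. Every minimizer has $\tau(v)=1$, since otherwise it could be scaled down. Every separator $w$ satisfies $w/\tau(w)\in\mathcal P$. These two facts give the first claim of Corollary 1.

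If the bounded face $\mathcal V$ is not a point, it contains an edge. The direction of this edge is orthogonal to $\sum_ia_i$ and to $d-1$ linearly independent rows. Hence $\det(a_{i_1},\dots,a_{i_{d-1}},\sum_ia_i)=0$. For $n\ge d$, this determinant is a nonzero polynomial in the data, so it vanishes only on a null set. ∎

## B Proofs for Section 4.1

In this appendix, constants may depend on $\eta$. Those in (14)–(16) do not depend on $w_0$. We write $m_{(1)}\le\dots\le m_{(n)}$ for the sorted margins.

### B.1 Proof of Theorem 2

**Step 1: small margins grow at unit speed.** For a set $B$ of $d$ indices, let $v_B=A_B^{-1}\mathbf 1$. Define

$$
\Delta^\circ(w)=\sum_B\pi_B(w)v_B,\qquad \pi_B(w)\propto\det(A_B)^2\exp\Big(-\sum_{i\in B}m_i(w)\Big).
$$

By (6), this is the Newton step $\Delta(w)$ for the exponential loss. For the logistic loss, the weights in (6) are $e^{-m_i}(1+e^{-m_i})^{-2}$ and the targets are $1+e^{-m_i}$. In both cases, on $\{\tau\ge0\}$, the step $\Delta$ is bounded, and $\Delta-\Delta^\circ$ and its Jacobian are $O(e^{-\tau})$.

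If $i\in B$, then $\langle a_i,v_B\rangle=1$. If $i\notin B$ and $m_i<m_{(d+1)}$, the sum of the margins in $B$ exceeds the smallest such sum by at least $m_{(d+1)}-m_i$. Therefore, on $\{\tau\ge0\}$,

$$
|\langle a_i,\Delta\rangle-1|\le C\big(e^{m_i-m_{(d+1)}}+e^{-\tau}\big). \tag{14}
$$

For $m_i\ge m_{(d+1)}$, this bound holds because $\Delta$ is bounded.

The same estimate holds for the sorted margins:

$$
|m_{(l)}(w+\eta\Delta)-m_{(l)}(w)-\eta|\le C\big(e^{m_{(l)}-m_{(d+1)}}+e^{-\tau}\big). \tag{15}
$$

To see this, let $C_1$ bound every $\eta|\langle a_i,\Delta\rangle-1|$, and subtract $\eta$ from all the new margins. An index with $m_i>m_{(l)}+C_1$ stays above $m_{(l)}$. By (14), every other index moves by at most the right side of (15).

By Assumption 2, $m_{(d+1)}-m_{(1)}$ is positive on the unit sphere. Compactness and homogeneity give $c_1>0$ with

$$
m_{(d+1)}-\tau\ge c_1R\|w\|\ge c_1\tau. \tag{16}
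$$

So (15) with $l=1$ gives $|\tau_{t+1}-\tau_t-\eta|\le Ce^{-c\tau_t}$. Choose $\mathcal L_*$ so small that $\mathcal L(w)<\mathcal L_*$ forces $\tau\ge0$ and $Ce^{-c\tau}\le\eta/2$. From then on, $\tau_t$ gains at least $\eta/2$ per step. The errors are summable, so $\tau_t-\eta t$ converges and $\mathcal L(w_t)=\Theta(e^{-\eta t})$.

**Step 2: the direction converges.** The sequence $x_t=w_t/(\eta t)$ is bounded and has increments $O(1/t)$. Let $k$ be the largest $l\le d$ for which

$$
\liminf_{t\to\infty}\frac{m_{(d+1)}(w_t)-m_{(l)}(w_t)}t>0.
$$

By (16), $k\ge1$. By (15), $m_{(l)}(w_t)-\eta t$ converges for every $l\le k$.

Suppose that $k=d$. The set $B$ of the $d$ smallest margins is then eventually constant. By (14), $m_i(w_t)-\eta t$ converges geometrically for each $i\in B$. So $w_t-\eta t\,v_B$ converges geometrically. Since $\tau(x_t)\to1$, the point $v_B$ is feasible and is a vertex.

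Now suppose that $k<d$. Call $x$ a *tie of level $\mu$* if its $k$ smallest margins equal $1$ and the next $d+1-k$ equal $1+\mu$. By (16), $\mu>0$.

There are finitely many ties. Indeed, fix the two index sets and consider the resulting linear equations in $(x,\mu)$. If two solutions had different $\mu$, an affine combination would have $\mu=0$ and would place $d+1$ points on a hyperplane. So $\mu$ is unique, and it determines $x$.

Define

$$
\delta_t=m_{(d+1)}(x_t)-m_{(k+1)}(x_t),\qquad Y_t=m_{(k+1)}(x_t)-1.
$$

Both sequences have increments $O(1/t)$. By the choice of $k$, $\liminf_t\delta_t=0$. Any limit of $x_t$ along a subsequence with $\delta_t\to0$ is a tie. Fix one such tie, with level $\mu_*$. By (15),

$$
|(t+1)Y_{t+1}-tY_t|\le C\big(e^{-\eta t\delta_t}+e^{-\tau_t}\big). \tag{17}
$$

Let $J\subset(0,\infty)$ be a compact interval of positive length that contains no level of a tie. By compactness, $\delta_t$ is bounded away from zero at all late times when $Y_t\in J$. At those times, (17) gives $Y_{t+1}<Y_t$. Since its increments vanish, $Y_t$ eventually cannot cross $J$ upward. Take $J$ just above and just below $\mu_*$. Since $\mu_*$ is a limit point of $Y_t$, it follows that $Y_t\to\mu_*$.

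Suppose that $\delta_t\ge2\delta>0$ for arbitrarily large $t$. Then $\delta_s\ge\delta$ for $t\le s\le(1+c')t$, where $c'>0$ is fixed. By (17), $sY_s$ changes by $o(1)$ on these intervals. This contradicts $Y_s\to\mu_*>0$.

Thus $\delta_t\to0$, and all limit points of $x_t$ belong to a finite set. Since the increments vanish, $x_t$ converges to a single tie. This proves part 1.

**Step 3: ties are repelling.** Fix a tie $x$ that is the limit of some trajectory. Let $J_1$ and $J_2$ be the sets of indices whose margins at $x$ are $1$ and $1+\mu$. By Assumption 2, $|J_1|=k$, $|J_2|=d+1-k$, and all other margins are larger.

The sets $B$ with the smallest margin sum at $x$ are therefore $B_j=(J_1\cup J_2)\setminus\{j\}$ for $j\in J_2$. When $w/(\eta t)$ is near $x$, all other $\pi_B$ and their gradients are $O(e^{-ct})$. Put $b_j=\langle a_j,v_{B_j}\rangle-1$. Up to errors that are $O(e^{-ct})$ together with their gradients,

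$$
\langle a_i,\Delta\rangle=1\quad(i\in J_1),\qquad
\langle a_j,\Delta\rangle=1+\frac{b_j\det(A_{B_j})^2e^{m_j}}{\sum_{l\in J_2}\det(A_{B_l})^2e^{m_l}}\quad(j\in J_2). \tag{18}
$$

Since $m_j(w_t)/(\eta t)\to1+\mu>1$, every $b_j$ is positive. Set $\zeta_j=m_j+\log(b_j\det(A_{B_j})^2)$. The fraction in (18) equals $e^{\zeta_j}/\sum_l(e^{\zeta_l}/b_l)$.

Let $\nu=\eta/\sum_lb_l^{-1}$ and $\omega_t=\max_j\zeta_j(w_t)-\min_j\zeta_j(w_t)$. Then

$$
\omega_{t+1}\ge\omega_t+\nu(1-e^{-\omega_t})-Ce^{-ct}.
$$

If $\omega_t$ did not tend to zero, it would grow linearly. But $x_t\to x$ implies $\omega_t=o(t)$. Hence $\omega_t\to0$.

Fix $j_0\in J_2$ and introduce

$$
\varphi=(\zeta_j-\zeta_{j_0})_{j\in J_2\setminus\{j_0\}}\in\mathbb R^{d-k},\qquad \psi=(m_i-\eta t)_{i\in J_1}\in\mathbb R^k.
$$

For each $t$, these are affine coordinates on $\mathbb R^d$, because the equations of the tie have a unique solution. Along any trajectory with $x_t\to x$, we have $\varphi_t\to0$, and $\psi_t$ is bounded. By (18), up to errors $O(e^{-ct})$ in value and derivative, one step is

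$$
\varphi^+=\Psi(\varphi),\qquad\psi^+=\psi,
$$

where $\Psi$ is smooth, $\Psi(0)=0$ and $D\Psi(0)=(1+\nu)\mathrm I$.

Choose $\varepsilon>0$ so that $\|D\Psi-(1+\nu)\mathrm I\|\le\nu/2$ on $\{\|\varphi\|\le\varepsilon\}$. Let $E_{N,T}$ be the set of states at time $T$ whose orbit stays in the convex set $\{\|\varphi\|\le\varepsilon,\ \|\psi\|\le N\}$ from time $T$ on.

Take two such orbits, and let $\varphi_\Delta$ and $\psi_\Delta$ be the norms of their differences in the two coordinates. If $T$ is large in terms of $N$, then at every step

$$
\varphi_\Delta^+\ge(1+\tfrac\nu2)\varphi_\Delta-\tfrac\nu8(\varphi_\Delta+\psi_\Delta),\qquad
\psi_\Delta^+\le\psi_\Delta+\tfrac\nu8(\varphi_\Delta+\psi_\Delta).
$$

If $\varphi_\Delta>\psi_\Delta$ at time $T$, this inequality persists and $\varphi_\Delta$ grows by a factor of at least $1+\nu/4$ per step. That is impossible in a bounded set. So $\varphi_\Delta\le\psi_\Delta$ at time $T$, and $E_{N,T}$ is a Lipschitz graph over a subset of $\mathbb R^k$. Since $k<d$, it is a null set.

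**Step 4: returning to the initial point.** The map $w\mapsto w+\eta\Delta(w)$ is real analytic on $\mathbb R^d$. Along a ray with distinct positive margins, one $\pi_B$ tends to one, so the Jacobian of this map tends to $\mathrm I$. Its determinant is thus a nonzero analytic function and vanishes only on a null set. Elsewhere the map is a local diffeomorphism. It follows that preimages of null sets are null.

The initial points that lead to a tie lie in a countable union of iterated preimages of the null sets $E_{N,T}$. All other points of $\mathcal W$ have $k=d$. This proves part 2.

For part 3, let $v=v_B$ be a vertex. By Assumption 2, its margins outside $B$ exceed one. Hence $\|\Delta(w)-v\|\le Ce^{-cs}$ whenever $\|w-sv\|\le2$ and $s$ is large. If $\|w_0-sv\|<1$ and $s$ is large enough, induction gives

$$
\|w_t-(s+\eta t)v\|\le1+C\eta\sum_{j\ge0}e^{-c(s+\eta j)}\le2\qquad\text{for all }t.
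$$

Thus $w_t/(\eta t)\to v$. ∎

### B.2 Proof of Corollary 2

By (7), the accepted stepsizes are bounded below. By Lemma 3 and (5), $\langle G_t,\Delta_t\rangle\ge c\mathcal L(w_t)$. The loss therefore tends to zero.

As $\tau\to\infty$, (14) and (16) give $\langle a_i,\Delta\rangle=1+o(1)$ whenever $m_i\le(1+c_1/2)\tau$. The remaining indices contribute $o(\mathcal L(w))$ to each of $\mathcal L(w)$, $\mathcal L(w+\Delta)$ and $\langle G,\Delta\rangle$. Hence

$$
\mathcal L(w+\Delta)=(e^{-1}+o(1))\mathcal L(w),\qquad\langle G,\Delta\rangle=(1+o(1))\mathcal L(w).
$$

Since $e^{-1}<1-\theta$, the unit step is eventually always accepted, and Theorem 2 applies with $\eta=1$. There are countably many possible initial sequences of stepsizes. By Step 4, each pulls the exceptional null set back to a null set. ∎

## C Proofs for Section 4.2

### C.1 Proof of Theorem 3

Take $\eta_0\le\eta_2$, so that the iterates stay in $\Omega$. At a given iteration, define

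$$
p_i=q_i/\Phi,\qquad g=G/\Phi,\qquad V=\operatorname{Var}_p(z),\qquad \chi=\|\Delta\|-\beta/\|g\|,\qquad e=\eta\Phi\beta.
$$

Then $g=\mathbb E_p a$ and $\beta=\langle g,\Delta\rangle=\mathbb E_pz$. Also $\gamma\le\|g\|\le R$ and $\chi\ge0$. Lemma 3 gives $\|\Delta\|\le C\beta$ and $\eta\beta\le C\eta_0$. By (7), $\sum_te_t\le4\mathcal L(w_0)$. By (8),

$$
q_i^+=q_i\exp(-\eta z_i+O(e)). \tag{19}
$$

**Step 1: the change in the dual objective.** For $0\le s\le\eta$, let $p(s)$ be the distribution proportional to $p_ie^{-sz_i}$, and let $g(s)=\mathbb E_{p(s)}a$. Then

$$
g'(s)=-\operatorname{Cov}_{p(s)}(a,z),\qquad g''(s)=\mathbb E_{p(s)}\big[(a-g(s))(z-\mathbb E_{p(s)}z)^2\big].
$$

Since $\eta\|z\|_\infty\le1/10$, we have $p_i(s)\le2p_i$, and hence $\operatorname{Var}_{p(s)}(z)\le2V$. The second derivative of $\frac12\|g(s)\|^2$ is therefore at most $6R^2V$.

By (19), $\|g^+-g(\eta)\|\le Ce$. Writing $h=\operatorname{Cov}_p(a,z)$, we obtain

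$$
\tfrac12\|g^+\|^2\le\tfrac12\|g\|^2-\eta\langle g,h\rangle+3R^2\eta^2V+Ce. \tag{20}
$$

**Step 2: using the linear solve.** By (4), the normalized residual of the system is

$$
\frac{G-(H+\lambda\mathrm I)\Delta}\Phi=(1-\beta)g-h-\rho\|g\|\Delta+O(\Phi\beta).
$$

By (2), this residual is orthogonal to both $\Delta$ and $g$. Since $\langle h,\Delta\rangle=V$, the two orthogonality relations are

$$
(1-\beta)\beta=V+\rho\|g\|\|\Delta\|^2+O(\Phi\beta^2),
$$

$$
\langle g,h\rangle=(1-\beta)\|g\|^2-\rho\|g\|\beta+O(\Phi\beta).
$$

Eliminating $1-\beta$ gives

$$
\langle g,h\rangle=\frac{\|g\|^2V}\beta+\frac{\rho\|g\|}\beta\big(\|g\|^2\|\Delta\|^2-\beta^2\big)+O(\Phi\beta)
\ \ge\ \frac{\gamma^2V}\beta+2\gamma^2\rho\chi-C\Phi\beta.
$$

The inequality uses $\|g\|^2\|\Delta\|^2-\beta^2\ge2\beta\|g\|\chi$.

Choose $\eta_0$ so that $3R^2\eta\beta\le\gamma^2/2$. Substitute the last bound into (20) and sum over the iterations. Since $\sum_te_t\le C$, we get

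$$
\sum_t\frac{\eta V_t}{\beta_t}+\sum_t\eta\rho_t\chi_t\le C. \tag{21}
$$

**Step 3: the margin.** Let $S_T=\sum_{t<T}\eta\beta_t$ and $X_T=\sum_{t<T}\eta\chi_t$. By (19) and the variance bound in Step 1,

$$
\log\Phi^+-\log\Phi\le\log\mathbb E_pe^{-\eta z}+Ce\le-\eta\beta+\eta^2V+Ce.
$$

The terms $\eta^2V=(\eta\beta)(\eta V/\beta)$ are summable by (21). Using (5) for the margin and the definition of $\chi$ for the norm, we find

$$
\tau(w_T)\ge S_T-C,\qquad\|w_T\|\le\|w_0\|+S_T/\gamma+X_T. \tag{22}
$$

We claim that $S_T\to\infty$. Otherwise, $\|\Delta_t\|\le C\beta_t$ would keep the iterates bounded. Then $\|G_t\|$ would be bounded below, and $\rho_t$ would be bounded above because $\sup_t\lambda_t<\infty$. Lemma 3 would bound $\beta_t$ below, a contradiction.

Hence the loss tends to zero. For large $T$, (22) gives

$$
0\le\gamma-\frac{\tau(w_T)}{\|w_T\|}\le\frac{C(1+X_T)}{S_T}. \tag{23}
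$$

The point $v=w_T/\tau(w_T)$ lies in $\mathcal P$, so $\|v-\widehat w\|^2\le\|v\|^2-\|\widehat w\|^2$. Thus the direction converges to $\widehat w/\|\widehat w\|$ along any subsequence on which $X_T/S_T\to0$.

**Step 4: the damping schedules.** If $\inf_t\rho_t>0$, then $X_T$ is bounded by (21). If $K_t=1$ for all $t$, then $\Delta_t$ is a positive multiple of $G_t$, and $X_T=0$. In both cases,

$$
\log(1/\mathcal L(w_T))\le C+R\|w_T\|\le C(1+S_T),
$$

and (23) gives the stated rate. If $\rho_t$ is also bounded above, Lemma 3 shows that $S_T$ grows linearly. With (22) and (23), this completes part 1.

Now let $\rho_t$ be nonincreasing. It is then bounded, so $S_T$ again grows linearly. Suppose that $X_T\ge\varepsilon T$ for some $\varepsilon>0$ and all large $T$. Summation by parts gives

$$
\sum_{t<T}\rho_t(\eta\chi_t-\varepsilon)=\sum_{t=1}^{T-1}(\rho_{t-1}-\rho_t)(X_t-\varepsilon t)+\rho_{T-1}(X_T-\varepsilon T),
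$$

and the right side is bounded below. If $\sum_t\rho_t=\infty$, this contradicts (21). Hence $\liminf_TX_T/T=0$, which gives the limit point.

If $\liminf_tt\rho_t>0$, then (21) implies $\sum_t\chi_t/(t+1)<\infty$. Kronecker's lemma gives $X_T/T\to0$, which completes part 2. ∎

### C.2 Proof of Corollary 3

Let $0\le\alpha\le1$. On $\Omega$ we have $\|G\|\le R\mathcal L(w_0)$. So $\lambda_t$ is bounded above, and $\rho_t\ge\sigma(R\mathcal L(w_0))^{\alpha-1}$. The stepsize condition of Theorem 3 holds on $\Omega$ when $\eta$ is small, and also when $\eta=1$ and $\sigma$ is large. By (7) and induction, the iterates remain in $\Omega$. Part 1 of Theorem 3 then applies.

Let $\alpha>1$, and suppose inductively that $\|\Gamma_s\|\le2\|G_0\|$ for all $s<t$. Then

$$
\eta\sum_{s<t}\rho_s\le\sigma(2\|G_0\|)^{\alpha-1}\,\eta\sum_{s\ge0}e^{-(\alpha-1)\eta s}\le\sigma(2\|G_0\|)^{\alpha-1}\frac{\alpha}{\alpha-1}.
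$$

For small $\sigma$, the right side is below the thresholds of Lemma 1 and Theorem 1. Lemma 1 then gives $\|\Gamma_t\|\le2\|G_0\|$. The bound therefore holds for every $t$, and Theorem 1 applies. ∎
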